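\documentclass[a4paper,orivec]{llncs}

\usepackage{amsmath,amssymb}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\newcommand{\KL}{\mathit{KL}}
\newcommand{\MI}{\mathit{MI}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\PC}{\overline{\mathcal{P}}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\mainmatter

\title{Not Every LWF and AMP Chain Graph Can Combine the Causal Models It Originates from}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}
\maketitle

\begin{abstract}
Pe\~na justified LWF and AMP chain graphs by showing that each of them is an inclusion optimal consensus of two causal models, seen as the regimes of a switching system. We show that this justification cannot be extended from independencies to probabilities, not even approximately. With $n$ variables of $N$ states each, every distribution that is Markov wrt the chain graph may be at Kullback-Leibler divergence $(n-2-o(1))\log N$ from one of these two regimes. The coefficient $n-2$ is the largest possible. When the regimes are ordinary Bayesian networks, no way of combining them is asymptotically better in the worst case than keeping just one. Finally, we characterize the LWF and AMP chain graphs that can combine any regimes with a loss that does not grow with $N$.
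\end{abstract}

\section{Introduction}

Chain graphs (CGs) generalize both directed acyclic graphs (DAGs) and undirected graphs (UGs). Two of the main ways of reading independencies off a CG are the Lauritzen-Wermuth-Frydenberg (LWF) interpretation \cite{Frydenberg1990,LW1989} and the Andersson-Madigan-Perlman (AMP) interpretation \cite{AMP2001,Levitz2001}. Both yield independence models that no DAG produces, even under marginalization and conditioning \cite{RS2002}. So, it is not obvious which systems they describe. Pe\~na \cite{Pena2015} answers that they describe systems that switch between causal regimes. He splits a CG $G$ into a DAG that holds its arrows and a DAG with selection nodes that accounts for its undirected edges, and he proves that $G$ is inclusion optimal wrt the independencies common to the two. He concludes that $G$ represents the regimes jointly. He also shows how to merge arbitrary DAGs into a consensus CG when a chain is given. These results concern independence models only. His paper ends by asking how to combine the parameter values of the DAGs into parameter values for the consensus CG.

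In this work, we determine how well that can be done. Suppose that a system over $n$ variables with $N$ states each spends a fraction $w_i$ of the time in a regime with distribution $p_i$, for $i=1,\ldots,r$. Suppose also that every $p_i$ satisfies the independencies in $G$. We want one distribution $q$ that satisfies them too. We measure its quality by the loss $\sum_i w_i \KL(p_i\|q)$, where $\KL$ is the Kullback-Leibler divergence. This is the expected log-likelihood that we give up by predicting with $q$ rather than with the regime in force. If $q$ were unconstrained, then the mixture $\sum_i w_ip_i$ would lose at most $\log r$. We prove the following.
\begin{itemize}
\item For the two regimes used in \cite{Pena2015}, the least loss can be $(n-2)\log N-O(\log\log N)$, where $n$ is fixed. No CG has a larger leading term (Theorem \ref{the:cycle}). In contrast, a DAG never loses more than $n\log r$, and we find its exact worst case for large $N$ (Theorem \ref{the:dag}).
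\item For $r$ Bayesian networks without hidden or selection nodes, the worst case is $(1-1/r+o(1))\,n\log N$ as $n$ and $N$ grow. The upper bound comes from discarding all the regimes but one. The lower bound needs only regimes made of Markov chains, and its consensus CG is inclusion optimal (Theorem \ref{the:grid}).
\item For each CG, the worst case is either at most $n\log r$ or of order $\log N$. A LWF CG is of the first kind iff it is equivalent to a DAG (Theorem \ref{the:lwf}). An AMP CG is of the first kind iff it avoids two families of induced subgraphs. This is strictly weaker than being equivalent to a DAG (Theorem \ref{the:amp}).
\end{itemize}

The closest earlier results belong to belief aggregation. Genest and Wagner \cite{GW1987} and Pennock and Wellman \cite{PW1999} prove that no pooling rule satisfying certain axioms preserves the agreed independencies. These theorems exclude classes of rules, but they do not say how good the best remaining rule is. Rules that operate on the conditional probability tables of a consensus DAG are considered in \cite{Etminani2013,MA1992}. Our lower bounds assume no axioms, since they hold for every $q$. They also rank the graphs differently. The geometric average preserves an agreed UG but not an agreed DAG \cite{PW1999}. In terms of loss, every DAG is safe and no non-chordal UG is.

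Our results are also related to the maximization of the divergence from a model \cite{AK2006,Matus2009,MRA2013,Rauh2013}. Mat\'u\v{s} \cite{Matus2009} bounds this maximum from above for hierarchical log-linear models, and the easy upper bound in Theorem \ref{the:cycle} is of that type. Rauh \cite{Rauh2013} bounds it from below in terms of the dimension of the model. For the cycle with $n$ nodes, his bound is at least $(n-2)\log N-\log n$. However, these works maximize over all distributions. Theorem \ref{the:cycle} shows that a mixture of just two members of the model already attains the maximum to first order. We know of no earlier lower bound that grows with $N$ for a fixed number of regimes.

Section \ref{sec:preliminaries} fixes the notation and states the known results that we use. Section \ref{sec:justification} deals with the two regimes of \cite{Pena2015}, and Section \ref{sec:combination} with arbitrary DAGs. Section \ref{sec:bounded} contains the two characterizations. Section \ref{sec:discussion} discusses the scope of the results.

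\section{Preliminaries}\label{sec:preliminaries}

Graphs are simple and, by default, have a set $V$ of $n$ nodes. Each node is a random variable with $N\geq 2$ states. A CG is a graph with undirected edges and arrows in which no cycle has at least one arrow and all its arrows in the same direction. Its components are the connected components that remain when the arrows are deleted. We fix an order of the components in which all the arrows point forward, and we write $pre(K)$ for the union of the components that precede the component $K$. For $W\subseteq V$, we write $G_W$ for the subgraph induced by $W$, and $pa(W)$ for the nodes outside $W$ that have an arrow into $W$. The family of a node $X$ is $fa(X)=\{X\}\cup pa(X)$. The closure graph $K^*$ of a component $K$ is the UG over $K\cup pa(K)$ in which two nodes are adjacent iff they are adjacent in $G$ or both belong to $pa(K)$.

A chordless cycle of an UG is an induced cycle with at least four nodes. An UG without one is chordal. A node is simplicial if its neighbors form a complete set. An ordering of the nodes is perfect if the earlier neighbors of each node form a complete set. A chordal UG is complete or has two non-adjacent simplicial nodes \cite{Dirac1961} and, thus, it has a perfect ordering.

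A route is a sequence of nodes, possibly with repetitions, in which consecutive nodes are adjacent. Under the LWF interpretation, we cut a route into its maximal undirected stretches. The route is open given $Z$ if the stretches that meet $Z$ are exactly those that are entered by arrows from both sides. Under the AMP interpretation, the route is open given $Z$ if its visits to $Z$ are exactly its visits of the form $\ra B\la$, $\ra B\,-$ or $-\,B\la$. For disjoint sets $X$, $Y$ and $Z$, we say that $Z$ separates $X$ and $Y$ if no route between them is open given $Z$. The set of separations in $G$ is $I(G)$. Clearly, deleting edges can only enlarge $I(G)$. The CGs $G$ and $G'$ are equivalent if $I(G)=I(G')$. A CG $G$ is inclusion optimal wrt a set of independencies $M$ if $I(G)\subseteq M$ and no CG $G'$ has $I(G)\subsetneq I(G')\subseteq M$. A complex is an induced subgraph $A\ra B_1-\cdots-B_k\la C$ with $k\geq 1$. A triplex is an induced subgraph $A\ra B\la C$ or $A\ra B-C$, and it is identified by $B$ and $\{A,C\}$.

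Let $\PP(G)$ be the set of strictly positive distributions that are Markov wrt $G$, i.e. in which every separation in $G$ is a conditional independence. Let $\PC(G)$ be its closure. If $G$ is a DAG, then $\PC(G)$ consists of all the products of conditional probability tables for $G$, with zeros allowed. For a strictly positive $q$, the kernel $q_K(\cdot\,|y)$ is the conditional distribution of the component $K$ given $pre(K)=y$. Conversely, any choice of strictly positive kernels defines a distribution. A positive function factorizes according to an UG if its logarithm is a sum of functions of complete sets. We use the following known facts.
\begin{description}
\item[(F1)] Two nodes of a CG are separated by some set iff they are not adjacent. Two LWF (respectively AMP) CGs are equivalent iff they have the same adjacencies and the same complexes (respectively triplexes) \cite{AMP2001,Frydenberg1990,Levitz2001}.
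\item[(F2)] For an UG $G$, a strictly positive $q$ is in $\PP(G)$ iff it factorizes according to $G$ \cite[Chapter 3]{Lauritzen1996}.
\item[(F3)] For a LWF CG $G$, a strictly positive $q$ is in $\PP(G)$ iff each kernel $q_K$ is a function of $K\cup pa(K)$ only and factorizes according to $K^*$ \cite{Frydenberg1990}, \cite[Chapter 3]{Lauritzen1996}.
\item[(F4)] For an AMP CG $G$, a strictly positive $q$ is in $\PP(G)$ iff, for each component $K$, (a) $q_K(\cdot\,|y)\in\PP(G_K)$ for all $y$, and (b) for all $W\subseteq K$, the marginal of $q_K(\cdot\,|y)$ on $W$ depends on $y$ only through $pa(W)$. This is the equivalence of the global and block-recursive Markov properties \cite{AMP2001,Levitz2001}. See also \cite[Section 2.2]{Drton2009}.
\item[(F5)] A LWF CG is equivalent to a DAG iff all its closure graphs are chordal \cite{AMP1997}.
\end{description}

Logarithms are natural. We write $H$ for entropy, $\MI$ for mutual information, $p^W$ for the marginal of $p$ on $W$, and $u$ for the uniform distribution over the nodes at hand. The divergence $\KL(p\|q)=\EE_p[\log (p/q)]$ is nonnegative and satisfies the chain rule
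\[
\KL(p\|q)=\KL(p^W\|q^W)+\EE_{z\sim p^W}\,\KL\big(p(\cdot\,|z)\,\|\,q(\cdot\,|z)\big).
\]
Given distributions $p_1,\ldots,p_r$, called regimes, and nonnegative weights $w_1,\ldots,w_r$ that add up to one, the \emph{loss} of $G$ is
\[
L_G=\inf_{q\in\PP(G)}\ \sum_{i=1}^r w_i\KL(p_i\|q).
\]
Let $\bar p=\sum_i w_ip_i$ be the distribution of the switching system. The sum above equals $\KL(\bar p\|q)+H(\bar p)-\sum_i w_iH(p_i)$. So, $L_G$ is within $\log r$ of the divergence of $\bar p$ from $\PP(G)$. The \emph{price} $\Pi_G(r,N)$ of $G$ is the supremum of $L_G$ over all weights and all $p_1,\ldots,p_r\in\PP(G)$. It is nondecreasing in $r$. Note that allowing zeros in $q$ would not lower the price, as the divergences would be infinite.

Our examples are easier to describe with regimes that have zeros. By the first lemma below, a lower bound for regimes $p_i\in\PC(G_i)$ also holds, up to any $\varepsilon>0$, for some regimes in $\PP(G_i)$. The second lemma is the easy half of the duality between maximum likelihood and maximum entropy \cite{Csiszar1975}.

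\begin{lemma}\label{lem:limit}
For fixed weights, $L_G$ is a lower semicontinuous function of the regimes.
\end{lemma}

\begin{proof}
Entropy is continuous, so it suffices to consider $L_G+\sum_i w_iH(p_i)=\inf_q\EE_{\bar p}[-\log q]$. Let $\varepsilon>0$. If the regimes $p_i'$ are close enough to the regimes $p_i$, then $\bar p'\geq(1-\varepsilon)\bar p$ everywhere. Since $-\log q\geq 0$, the infimum for $\bar p'$ is at least $1-\varepsilon$ times the infimum for $\bar p$. \qed
\end{proof}

\begin{lemma}\label{lem:certificate}
Let $U$ be an UG, and let $s$ be a distribution with the same marginal as $\bar p$ on every complete set of $U$. Then, $L_U\geq H(s)-\sum_i w_iH(p_i)$.
\end{lemma}

\begin{proof}
By (F2), every $q\in\PP(U)$ has $\EE_{\bar p}[-\log q]=\EE_s[-\log q]\geq H(s)$. \qed
\end{proof}

\section{Limits of the Justification of LWF and AMP CGs}\label{sec:justification}

We start by recalling the construction in \cite{Pena2015}. Given a CG $G$, let $G_D$ keep only its arrows and let $G_U$ keep only its undirected edges. Let $G_S$ be the DAG that has $X\ra S_{XY}\la Y$ in place of each edge $X-Y$ of $G_U$. Conditioning on the selection nodes $S_{XY}$ turns $I(G_S)$ into $I(G_U)$. Theorem 1 in \cite{Pena2015} states that $G$ is inclusion optimal wrt $I(G_D)\cap I(G_U)$.

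Our example is the undirected cycle $X_0-X_1-\cdots-X_k-X_0$ with $n=k+1\geq 4$ nodes, for which the two interpretations coincide. The regime for $G_D$ is $u$. The regime for $G_U$ is a random arithmetic progression, defined as follows. Let $N>4k$ and $m=\lfloor (N-1)/(4k)\rfloor$, so that $4km<N\leq 8km$. Identify the states with $N$ consecutive integers that include $-2km,\ldots,2km$. Let $A$ and $B$ be independent random integers with distribution
\[
t(a)=\max(m-|a|,0)/m^2 .
\]
Let $p$ be the distribution of $X_j=(k-j)A+jB$, for $j=0,\ldots,k$.

To see that $p\in\PC(G_U)$, consider
\begin{equation}\label{eq:beta}
p_\beta(x)=t_\beta(x_0)\,t_\beta(x_k)\,\frac{\exp\big(-\beta\sum_{j=0}^{k-1}(x_{j+1}-x_j)^2\big)}{Z_\beta(x_0,x_k)} .
\end{equation}
Here $Z_\beta$ is the sum of the numerator of the fraction over $x_1,\ldots,x_{k-1}$, and $t_\beta$ is any strictly positive distribution that tends to that of $kA$ as $\beta\ra\infty$. Each factor involves one node or one edge of the cycle. So, $p_\beta\in\PP(G_U)$. Indeed, $p_\beta$ arises from $G_S$ by taking the selection probabilities proportional to the edge factors. For $x_0=ka$ and $x_k=kb$, the sum of squares has a unique minimum, where all the increments equal $b-a$. Hence, $p_\beta\ra p$. This way of making a cycle rigid has a counterpart for singular Gaussian distributions, where it appears in the study of when maximum likelihood estimates exist \cite{Buhl1993}.

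\begin{theorem}\label{the:cycle}
(i) Let $G$ be the undirected cycle with $n\geq 4$ nodes, and let $N>4(n-1)$. For all $0<w<1$ and $q\in\PP(G)$, the regimes $p\in\PC(G_U)$ and $u\in\PP(G_D)$ satisfy
\[
w\KL(p\|q)+(1-w)\KL(u\|q)\ \geq\ (n-2)\Big(w\log N-\log\frac{1}{1-w}\Big)-c_n,
\]
where $c_n=O(n\log n)$ depends only on $n$. In particular,
\[
\Pi_G(2,N)\geq (n-2)(\log N-\log\log N-1)-c_n .
\]
(ii) Let $G$ be any LWF or AMP CG with $n$ nodes and at least one edge. For any $p_1,\ldots,p_r$, some $q\in\PP(G)$ has $\KL(p_i\|q)\leq(n-2)\log N+\log r$ for all $i$.
\end{theorem}

\begin{proof}
For (i), we construct a distribution $s$ of almost full entropy that has the same edge marginals as $wp+(1-w)u$. First, we blur $p$. Let $\delta=(1-w)/(256nk^3)$ and $d=\lceil\delta m\rceil$. Let $E_1,\ldots,E_{k-1}$ be uniform on $\{0,\ldots,d-1\}$ and independent of each other and of $(A,B)$. Let $E_0=E_k=0$. Let $\tilde p$ be the distribution of the variables $X_j+kE_j$, which lie between $-2km$ and $2km$. These variables determine $A$, $B$ and all the $E_j$. Since $t\leq 1/m$, we have that
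\begin{equation}\label{eq:density}
\tilde p\ \leq\ m^{-2}d^{-(n-2)}\ \leq\ m^{-n}\delta^{-(n-2)}\ \leq\ (8k)^n\delta^{-(n-2)}N^{-n}.
\end{equation}

Second, we show that the blur hardly changes the edge marginals. The marginal on $\{X_0,X_k\}$ does not change at all. Let $e=\{X_j,X_{j+1}\}$ with $0\leq j<k$. For integers $x$ and $y$, let
\[
a=\frac{(j+1)x-jy}{k},\qquad b=\frac{(k-j)y-(k-j-1)x}{k}.
\]
Then, $p^e(x,y)=t(a)t(b)$ if $a$ and $b$ are integers, and $p^e(x,y)=0$ otherwise. Moreover, $\tilde p^e(x,y)=\EE[p^e(x-kE_j,y-kE_{j+1})]$. The shift inside the expectation changes $a$ and $b$ by integers of absolute value at most $k(d-1)\leq k\delta m$. Since $t\leq 1/m$ and $|t(a)-t(a')|\leq|a-a'|/m^2$, it follows that
\begin{equation}\label{eq:close}
|p^e-\tilde p^e|\ \leq\ 2k\delta/m^2\ \leq\ 128k^3\delta N^{-2}\ =\ \frac{1-w}{2n}\,N^{-2}.
\end{equation}

Third, we use the uniform regime to absorb this change. For each edge $e$ and each node $X$, let $g_e=N^2(p^e-\tilde p^e)$ and $g_X=N(p^X-\tilde p^X)$. If $e=\{X,Y\}$, then averaging $g_e$ over the states of $Y$ gives $g_X$, and averaging $g_X$ over the states of $X$ gives zero. So, all these $2n$ functions are at most $(1-w)/(2n)$ in absolute value, by (\ref{eq:close}). Let
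\[
h=N^{-n}\Big(\sum_e g_e-\sum_X g_X\Big).
\]
Then, $|h|\leq(1-w)u$. Now, fix an edge $e=\{X,Y\}$ and average over all the other nodes. The first sum becomes $g_e+g_X+g_Y$, because exactly one other edge contains $X$ and exactly one contains $Y$. The second sum becomes $g_X+g_Y$. Thus, the marginal of $h$ on $e$ is $p^e-\tilde p^e$. Consequently,
\[
s=w\tilde p+wh+(1-w)u
\]
is nonnegative and has the same edge marginals as $wp+(1-w)u$. In particular, it is a distribution.

Finally, $s\leq\tilde p+2u\leq 3(8k)^n\delta^{-(n-2)}N^{-n}$ by (\ref{eq:density}). Hence,
\[
H(s)\geq n\log N-(n-2)\log\frac{1}{1-w}-c_n,
\]
with $c_n=(n-2)\log(256nk^3)+n\log(8k)+\log 3$. We also have that $H(u)=n\log N$, and that $H(p)\leq 2\log N$ because $X_0$ and $X_k$ determine the other nodes. Every complete set of $G$ lies in an edge. So, Lemma \ref{lem:certificate} gives the first inequality in (i). The second follows from it with $w=1-1/\log N$, by Lemma \ref{lem:limit}.

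For (ii), let $e$ be a pair of adjacent nodes. Let $q$ be the product of $\frac1r\sum_i p_i^e$ and the uniform distribution over the other nodes. Then, $\EE_{p_i}[-\log q]\leq H(p_i^e)+\log r+(n-2)\log N$, and $H(p_i^e)\leq H(p_i)$. If the regimes are strictly positive, then $q\in\PP(G)$ because $q$ is Markov wrt the subgraph with the single edge $e$. If they have zeros, then the same $q$ is in $\PC(G)$, and we read the statement with $\PC(G)$ in place of $\PP(G)$. \qed
\end{proof}

Note that the choice $q=u$ ignores the regime $p$ altogether. It loses $w(n\log N-H(p))\leq w(n-2)\log N+2\log(8k)$, because $H(p)\geq 2\log m$. So, for any fixed $w<1$, this choice is optimal up to a term that does not depend on $N$, even if the system spends almost all its time in the regime $p$. Note also that $I(G)=I(G_D)\cap I(G_U)$ in the example. Thus, the obstacle remains even when the CG is faithful to its regimes and not just inclusion optimal.

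\section{Combining the Parameter Values of Arbitrary DAGs}\label{sec:combination}

One may suspect that the loss above is due to selection bias. In this section, the regimes are Bayesian networks over $V$ with no hidden or selection nodes. We consider first the case where the consensus graph $G$ is a DAG too. Let $\omega(G)\leq n$ be the largest number of nodes whose families are pairwise incomparable wrt inclusion. The lower bound in the next theorem uses the standard additive secret sharing scheme \cite{BL1990}. A connection between secret sharing and divergence maximization appears already in \cite{Matus2009}.

\begin{theorem}\label{the:dag}
If $G$ is a DAG, then $\Pi_G(r,N)\leq\omega(G)\log r$. Equality holds when $N\geq r^{\omega(G)}$.
\end{theorem}

\begin{proof}
Let $p_1,\ldots,p_r\in\PC(G)$. Draw an index $J$ according to the weights, and then draw $V$ from $p_J$. The tables of $q$ can be optimized separately. So, $\inf_q\EE_{\bar p}[-\log q]=\sum_X H(X|pa(X))$. Moreover, $\sum_i w_iH(p_i)=\sum_X H(X|pa(X),J)$. Therefore,
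\begin{equation}\label{eq:dag}
L_G=\sum_{X\in V}\big[\MI(J;fa(X))-\MI(J;pa(X))\big].
\end{equation}
By Dilworth's theorem \cite{Dilworth1950}, the families can be partitioned into $\omega(G)$ sequences that increase wrt inclusion. If $fa(X)\subsetneq fa(Y)$, then $fa(X)\subseteq pa(Y)$ by acyclicity and, thus, $\MI(J;fa(X))\leq\MI(J;pa(Y))$. So, the terms in (\ref{eq:dag}) that belong to one sequence add up to at most $H(J)\leq\log r$. This proves the upper bound.

Now, let $W$ be a set of $\omega(G)$ nodes with pairwise incomparable families. For each $Y\in W$ and $X\in fa(Y)$, give $X$ a share $T_{XY}\in\mathbb{Z}_r$. The state of a node is the tuple of its shares, so $r^{\omega(G)}$ states suffice. In the regime $p_i$, the shares are uniform subject to $\sum_{X\in fa(Y)}T_{XY}=i$ in $\mathbb{Z}_r$ for all $Y\in W$. Then, $p_i\in\PC(G)$, because each $T_{XY}$ with $X\neq Y$ can be drawn independently at $X$, and $T_{YY}$ can be computed from $pa(Y)$. Take equal weights and let $Y\in W$. The set $fa(Y)$ determines $J$. The set $pa(Y)$ contains the family of no node in $W$. So, it misses a share of every sum and it is independent of $J$. Thus, the term for $Y$ in (\ref{eq:dag}) is $\log r$. The other terms are nonnegative, and Lemma \ref{lem:limit} completes the proof. \qed
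\end{proof}

For instance, add to the cycle in Theorem \ref{the:cycle} the $n-3$ chords at $X_0$. The result is equivalent to a DAG with $\omega=n-2$. Giving up some agreed independencies in this way lowers the price for two regimes from about $(n-2)\log N$ to at most $(n-2)\log 2$.

We now let the consensus graph be a CG. Our example has $V=\{1,\ldots,m\}^r$ with $m,r\geq 2$. Let $D_i$ be the DAG with an arrow $X\ra Y$ whenever $Y$ results from increasing the $i$-th coordinate of $X$ by one. It consists of $n/m$ disjoint directed paths, which we call the lines in direction $i$. The grid is the UG that has all the adjacencies of $D_1,\ldots,D_r$. For $r=2$, the mixed grid is the CG that has the arrows of $D_1$, and the edges of $D_2$ without their directions.

\begin{theorem}\label{the:grid}
(i) Let $G_1,\ldots,G_r$ be DAGs over $V$, and let $G$ be a LWF or AMP CG with $I(G)\subseteq\bigcap_i I(G_i)$. For all weights and all $p_i\in\PC(G_i)$,
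\[
L_G\leq(1-1/r)\,n\log N+n\log 2 .
\]
(ii) The grid $G$ is inclusion optimal wrt $\bigcap_i I(D_i)$ under both interpretations. For every $N\geq 2$, there are regimes $p_i\in\PC(D_i)$ such that, with equal weights,
\[
L_G\geq(1-1/r-1/m)\,n\log N .
\]
For $r=2$, the same bound holds for the mixed grid under the LWF interpretation.
\end{theorem}

\begin{proof}
For (i), assume that $w_1$ is the largest weight. Replace each conditional probability table of $p_1$ by its average with the uniform table, and let $q$ be the product of the new tables. Then, $q\in\PP(G_1)\subseteq\PP(G)$, $q\geq 2^{-n}p_1$ and $q\geq(2N)^{-n}$. So, $\KL(p_1\|q)\leq n\log 2$, and $\KL(p_i\|q)\leq n\log(2N)$ for all $i$. The bound follows because $w_1\geq 1/r$.

For (ii), each $D_i$ is equivalent to a subgraph of $G$ and, thus, $I(G)\subseteq\bigcap_i I(D_i)$. Optimality follows as in \cite[Theorem 1]{Pena2015}. Namely, let $I(G)\subseteq I(G')\subseteq\bigcap_i I(D_i)$. Then, $G'$ has the same adjacencies as $G$ by (F1). The two ends of a complex or triplex in $G'$ would be separated by the rest of the nodes in $G$ but not in $G'$. So, $G'$ has none, and it is equivalent to $G$.

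In the regime $p_i$, let the nodes of each line in direction $i$ share one uniform value, independently across the lines. Then, $p_i\in\PC(D_i)$ and $H(p_i)=(n/m)\log N$. The two ends of an edge of $G$ share a uniform value in one regime, and they are independent and uniform in the other $r-1$. Let $\Delta$ be the distribution in which all the nodes share one uniform value, and let $s=\frac1r\Delta+(1-\frac1r)u$. Then, $s$ has the same edge marginals as $\bar p$, and $H(s)\geq(1-1/r)n\log N$ by concavity. Since $G$ has no triangles, Lemma \ref{lem:certificate} gives the bound.

Finally, the components of the mixed grid are the lines in direction 2. Let $U$ be the UG that results from making each of these lines complete in the grid. By (F3), every strictly positive distribution that is Markov wrt the mixed grid is in $\PP(U)$. A complete set of $U$ is an edge in direction 1 or a subset of a line in direction 2. On such a line, $p_1$ has the same marginal as $u$, and $p_2$ has the same marginal as $\Delta$. So, Lemma \ref{lem:certificate} applies to $U$ with the same $s$. \qed
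\end{proof}

For the mixed grid, $G_D=D_1$ and $G_U$ is equivalent to $D_2$. Thus, the regimes are again those of \cite{Pena2015}, and this time each of them is just a set of independent Markov chains. Note also that the DAG with all the arrows of $D_1,\ldots,D_r$ has the same adjacencies as the grid and represents only agreed independencies too. By Theorem \ref{the:dag}, it loses at most $n\log r$. So, the sparsity of a consensus graph says little about its loss.

\section{LWF and AMP CGs with Bounded Price}\label{sec:bounded}

In this section, we decide for every CG whether its price is bounded in $N$. The regimes are now arbitrary members of $\PP(G)$. This corresponds to the setting of \cite{PW1999}, where all the experts agree on the graph. The following lemma lets us transfer a lower bound from a cycle to a larger graph.

\begin{lemma}\label{lem:restrict}
Let $C$ be an UG over a subset of a set of nodes $W$. Extend some regimes over the nodes of $C$ to regimes $p_i$ over $W$ by making the other nodes independent and uniform. Let $q$ be a strictly positive distribution over $W$ such that $q(\cdot\,|z)\in\PP(C)$ for every state $z$ of those other nodes. Then, $\sum_i w_i\KL(p_i\|q)$ is at least the loss $L_C$ for the original regimes.
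\end{lemma}

\begin{proof}
By the chain rule, $\KL(p_i\|q)\geq\EE_{z\sim u}\KL(p_i^C\|q(\cdot\,|z))$. For each $z$, the weighted sum of the latter divergences is at least $L_C$. \qed
\end{proof}

\begin{theorem}\label{the:lwf}
Let $G$ be a LWF CG. If $G$ is equivalent to a DAG, then $\Pi_G(r,N)\leq n\log r$. Otherwise, some closure graph of $G$ has a chordless cycle with $\ell\geq 4$ nodes and, for all $N>4(\ell-1)$,
\[
\Pi_G(2,N)\geq(\ell-2)(\log N-\log\log N-1)-c_\ell-\log 2 .
\]
\end{theorem}

\begin{proof}
The first statement follows from Theorem \ref{the:dag}. If $G$ is not equivalent to a DAG, then some closure graph $K^*$ has a chordless cycle $C$ by (F5). Since $pa(K)$ is complete in $K^*$, it contains at most two nodes of $C$, and these are consecutive. So, we can label the cycle $X_0,\ldots,X_k$ with $k=\ell-1$ in such a way that $X_1,\ldots,X_{k-1}\in K$.

Extend the distribution $p_\beta$ in (\ref{eq:beta}) to $V$ by making the other nodes independent and uniform. Note that $X_0$ and $X_k$ are independent under $p_\beta$. So, the kernel of each component other than $K$ is a fixed product of distributions of single nodes. The kernel of $K$ is a constant times the expression in (\ref{eq:beta}), with the factors $t_\beta$ of the nodes in $pa(K)$ left out. It factorizes according to $K^*$. Hence, the extension is in $\PP(G)$ by (F3). Let $p_1\in\PC(G)$ be its limit as $\beta\ra\infty$, and let $p_2=u$.

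Now, let $q\in\PP(G)$ and $W=K\cup pa(K)$. Let $\nu$ be the unweighted average of the marginals of $p_1$ and $p_2$ on $pa(K)$, and let $q^*=\nu\, q_K$. This is a strictly positive distribution over $W$. It has the same conditional distribution of $K$ given $pa(K)$ as $q$, and $p_i^{pa(K)}\leq 2\nu$. So, the chain rule gives
\[
\KL(p_i^W\|q^*)\leq\log 2+\KL(p_i^W\|q^W)\leq\log 2+\KL(p_i\|q).
\]
Moreover, $q^*$ factorizes according to $K^*$, because $q_K$ does and $pa(K)$ is complete. Since $C$ is an induced subgraph of $K^*$, conditioning $q^*$ on the nodes outside $C$ gives a member of $\PP(C)$. The bound now follows from Lemma \ref{lem:restrict}, Theorem \ref{the:cycle}(i) with $w=1-1/\log N$, and Lemma \ref{lem:limit}. \qed
\end{proof}

The answer for AMP CGs is different. A \emph{one-parent biflag} is an induced subgraph that consists of an undirected path $X_0-\cdots-X_k$ with $k\geq 2$, a further node $A$, and the arrows $A\ra X_j$ for $0<j<k$. Thus, $A$ is adjacent to neither end of the path. This is one of the forms of biflag in \cite{AMP2001}. The case $k=2$ is the graph that Drton \cite{Drton2009} uses to show that discrete AMP models need not be smooth. The proof of (i) below borrows the idea of collapsibility from \cite{AE1983}. The ordering that it needs is known from the theory of convexity in chordal graphs \cite{FJ1986}, and we include the short argument.

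\begin{theorem}\label{the:amp}
Let $G$ be an AMP CG.

(i) Assume that every component of $G$ is chordal and that $G$ has no one-parent biflag. Then, for all $p_1,\ldots,p_r\in\PP(G)$, some $q\in\PP(G)$ has $\KL(p_i\|q)\leq n\log r$ for all $i$. In particular, $\Pi_G(r,N)\leq n\log r$.

(ii) Otherwise, there are DAGs $G_1$ and $G_2$ over $V$ with $I(G)\subseteq I(G_1)\cap I(G_2)$ and, for every $N\geq 2$, regimes $p_i\in\PC(G_i)$ such that $L_G\geq\frac12\log N$ with equal weights. In particular, $\Pi_G(2,N)\geq\frac12\log N$.
\end{theorem}

\begin{proof}
We start with (i). Fix a component $K$. Given a strictly positive distribution $\rho$ over $K$ and a perfect ordering of $G_K$, let
\[
\hat\rho=\prod_{X\in K}\rho(X\,|\,en(X)),
\]
where $en(X)$ is the set of earlier neighbors of $X$. The DAG with these parent sets is equivalent to $G_K$ by (F1). So, $\hat\rho$ is the unique minimizer of $\KL(\rho\|\cdot)$ over $\PP(G_K)$. In particular, it does not depend on the perfect ordering chosen. For each state $y$ of $pre(K)$, let
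\[
\rho_y=\frac1r\sum_{i=1}^r (p_i)_K(\cdot\,|y)\qquad\text{and}\qquad q_K(\cdot\,|y)=\hat\rho_y .
\]
These kernels define a strictly positive $q$ that satisfies condition (a) in (F4).

To check condition (b), let $A\in pre(K)$ and let $W_A$ be the set of nodes in $K$ that are not children of $A$. We claim that some perfect ordering of $G_K$ lists $W_A$ first. Since $G_{W_A}$ is chordal, it suffices to show that $G_T$ has a simplicial node outside $W_A$ whenever $W_A\subsetneq T\subseteq K$, as we can then place that node last and recurse. Let $R$ be a connected component of $G_{T\setminus W_A}$, and let $B\subseteq W_A$ be the set of nodes in $T\setminus R$ with a neighbor in $R$. If two nodes in $B$ were not adjacent, then $A$ and a shortest path between them through $R$ would form a one-parent biflag. So, $B$ is complete. The chordal graph $G_{R\cup B}$ is complete or has two non-adjacent simplicial nodes. In either case, it has a simplicial node in $R$. This node is simplicial in $G_T$ too, which proves the claim.

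With such an ordering, the marginal of $\hat\rho_y$ on $W_A$ is $\prod_{X\in W_A}\rho_y(X|en(X))$. This is determined by the marginal of $\rho_y$ on $W_A$. The latter does not depend on the state of $A$, because every $p_i$ satisfies (b). Now, let $W\subseteq K$. For each $A\in pre(K)\setminus pa(W)$, we have that $W\subseteq W_A$ and, thus, changing the state of $A$ does not change the marginal of $\hat\rho_y$ on $W$. Changing these nodes one at a time gives (b). Hence, $q\in\PP(G)$.

It remains to bound the divergence. Let $\pi=(p_i)_K(\cdot\,|y)$. Then, $\pi\in\PP(G_K)$ and $\pi\leq r\rho_y$. So,
\[
\KL(\pi\|\hat\rho_y)=\sum_{X\in K}\Big[\KL\big(\pi^{X\cup en(X)}\big\|\rho_y^{X\cup en(X)}\big)-\KL\big(\pi^{en(X)}\big\|\rho_y^{en(X)}\big)\Big]\leq|K|\log r .
\]
Averaging over $y$ and adding over the components gives $\KL(p_i\|q)\leq n\log r$ by the chain rule.

We turn to (ii). First, assume that a component $K$ has a chordless cycle $C$ with $\ell$ nodes. Split the edges of $C$ into two paths $F_1$ and $F_2$ with $\ell_1,\ell_2\geq 2$ edges. Let $G_i$ consist of $F_i$ oriented as a directed path. It is equivalent to a subgraph of $G$. In the regime $p_i$, let the nodes of $F_i$ share one uniform value, and let all the other nodes be independent and uniform. Then, $H(p_i^C)=(\ell-\ell_i)\log N$. Every edge of $F_1$ has an end outside $F_2$, and vice versa. So, the ends of an edge of $C$ are equal in one regime and independent in the other. Let $s$ be the distribution over $C$ in which, with probability $1/2$ each, all the nodes share one uniform value or all are independent and uniform. It has the same edge marginals as $\bar p$. By Lemma \ref{lem:certificate} and concavity,
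\[
L_C\geq\Big(\frac{1+\ell}{2}-\frac{(\ell-\ell_1)+(\ell-\ell_2)}{2}\Big)\log N=\frac12\log N .
\]
Let $q\in\PP(G)$ and $W=K\cup pre(K)$. By (a) and (F2), Lemma \ref{lem:restrict} applies to $q^W$. Since $\KL(p_i\|q)\geq\KL(p_i^W\|q^W)$, we get that $L_G\geq\frac12\log N$.

Second, assume that $G$ has a one-parent biflag with parent $A$ and path $X_0-\cdots-X_k$ in a component $K$. Let $G_1$ consist of $X_0\ra X_1\la A$, and let $G_2$ consist of $X_1\ra\cdots\ra X_k$. By (F1), they are equivalent to the subgraphs $X_0-X_1\la A$ and $X_1-\cdots-X_k$ of $G$. Identify the states with $\mathbb{Z}_N$. Let $p_1$ be uniform subject to $X_1=X_0+A$, let $p_2$ be uniform subject to $X_1=\cdots=X_k$, and let $s$ be uniform subject to both conditions. Then, $p_i\in\PC(G_i)$.

Let $q\in\PP(G)$ and $W=K\cup pre(K)$. Let $q^*$ be the distribution over $W$ that is uniform on $pre(K)$ and has the kernel $q_K$. Both regimes are uniform on $pre(K)$. So, $\KL(p_i\|q)\geq\KL(p_i^W\|q^*)$ by the chain rule. From here on, all the distributions are marginalized to $W$.

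Since $X_0$ is adjacent to none of $X_2,\ldots,X_k$, condition (a) and (F2) imply that $\log q^*=f+g$, where $f$ does not depend on $X_2,\ldots,X_k$ and $g$ does not depend on $X_0$. When $X_2,\ldots,X_k$ are summed out, $p_1$ agrees with $s$ and $p_2$ agrees with $u$. When $X_0$ is summed out, $p_2$ agrees with $s$ and $p_1$ agrees with $u$. Hence,
\[
\EE_{p_1}[\log q^*]+\EE_{p_2}[\log q^*]=\EE_s[\log q^*]+\EE_u[\log q^*].
\]
Moreover, $H(p_1)+H(p_2)=(2|W|-k)\log N=H(s)+H(u)$. Therefore,
\[
\KL(p_1\|q^*)+\KL(p_2\|q^*)=\KL(s\|q^*)+\KL(u\|q^*)\geq\KL(s\|q^*).
\]
By (b), the marginal of $q_K(\cdot\,|y)$ on $\{X_0,X_k\}$ does not depend on the state of $A$. So, $A$ is uniform and independent of $\{X_0,X_k\}$ under $q^*$. The event $X_k=X_0+A$ thus has probability $1/N$ under $q^*$, whereas it has probability one under $s$. This implies that $\KL(s\|q^*)\geq\log N$ and, thus, that $L_G\geq\frac12\log N$. In both cases, the bound on the price follows by Lemma \ref{lem:limit}. \qed
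\end{proof}

Together with Theorem \ref{the:cycle}(ii), the last two theorems show that, for fixed $G$ and $r\geq 2$, the price is either at most $n\log r$ or of order exactly $\log N$. Neither interpretation is always the cheaper one. To see it, consider $A\ra B-C\la D$, which is the running example in \cite{Pena2015} and is equivalent to no DAG under either interpretation. Its price is $(2+o(1))\log N$ as a LWF CG, but at most $4\log r$ as an AMP CG. On the other hand, the one-parent biflag with $k=2$ has unbounded price as an AMP CG, whereas it is equivalent to a DAG as a LWF CG.

\section{Discussion}\label{sec:discussion}

We have studied how far the justification of LWF and AMP CGs in \cite{Pena2015} can be taken. A CG does summarize the independencies of its regimes, and it can represent each regime with parameter values of its own. However, it may be unable to approximate them with common parameter values, and the loss can be asymptotically as large as for a distribution that has nothing to do with the graph. So, no solution to the problem of combining parameter values posed in \cite{Pena2015} can guarantee a loss independent of $N$ for all CGs. For the CGs with bounded price, the proofs of Theorems \ref{the:dag} and \ref{the:amp} give solutions in closed form. This suggests that, when the variables have many states, the consensus structure should be chosen with the parameter values in mind.

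Our results have some limits. They concern discrete variables with unrestricted tables, and they concern growth in $N$. For binary variables, no loss exceeds $n\log 2$. The regimes in the lower bounds of Theorems \ref{the:cycle}, \ref{the:grid} and \ref{the:amp} are causal models, i.e. DAGs possibly under conditioning. The same is true in Theorem \ref{the:lwf} unless the nodes of the chordless cycle induce a complex in $G$. In that case, we only claim that the regimes are Markov wrt $G$. We leave open which LWF CGs have bounded loss when the regimes are required to be causal models. We also leave open the exact coefficient of $\log N$ in the price of a general CG.

\end{document}
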